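# Early and Late Ascents of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can get worse as the prompt gets longer. Lin and Lee (2024) explained this with a Gaussian mixture model of pretraining. They bounded the risk of the Bayes-optimal predictor from above and gave a sufficient condition for it to exceed the zero-shot risk. We determine this risk from both sides. An explicit Gaussian formula gives the risk with $k$ examples up to an error $O(\log k/\sqrt k)$ on its natural scale. The formula needs no separation between task groups, allows noisy and biased labels, and is uniform in the dimension for groups of bounded radius. For narrow groups it yields a necessary and sufficient condition for an ascent of non-vanishing size. It also reveals *late ascents*, in which the predictor abandons one task for a worse one after arbitrarily many examples. Apart from degenerate ties, $M$ task groups produce at most $M-1$ late ascents in fixed dimension, and at most $2M-2$ when the dimension is proportional to the prompt length. Both bounds are attained.

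## 1 Introduction

A pretrained language model can use the examples in its prompt in two ways: **it can retrieve a task seen in pretraining, or it can learn a new one** (Pan et al., 2023). The two modes need not cooperate. Brown et al. (2020) and Xie et al. (2022) found cases in which a few examples are worse than none.

Lin and Lee (2024) named this effect *early ascent* and analyzed it for linear tasks drawn from $M$ Gaussian task groups. Their Theorem 5.2 considers the group that best matches the prompt when the groups shrink to points. If the center of that group predicts worse than the zero-shot model, then for narrow enough groups some prompt length has higher risk than length zero. Their proof sends the group width to zero before it lets the prompt grow, so it does not cover prompts long enough for learning to begin. For those prompts they give upper bounds, which cannot show that the risk increases. We therefore ask: *What is the risk at a given prompt length? Exactly when does it rise, and how many times can it do so?*

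**A Formula for the Risk.** Theorem 5.1 is a finite-sample, two-sided approximation of the risk. Its error bound is uniform over the mixture weights and the group centers, so it holds even where groups are tied. The dimension may exceed the number of examples. The labels may be noisy, which removes one of the two limitations listed by Lin and Lee.

**Analysis.** We reduce the posterior to a statistic whose dimension depends only on $M$. The remaining directions act mainly by lowering the number of examples to an *effective* number. The posterior weights are a softmax of affine functions of the statistic. Their products are therefore mixtures of indicators of convex sets, and a Berry–Esseen bound applies however steep the softmax is.

**Three Consequences.**

- **An exact condition for ascent.** Corollary 5.4 computes the limiting height of the risk curve. The condition of Lin and Lee tests one point of that curve, and we show that it is not necessary.
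- **Late ascents and their number.** The retrieved group can change during learning, and the risk then jumps within a window of order $\sqrt k$ examples. Theorem 5.5 gives the sharp bounds $M-1$ and $2M-2$ on the number of upward jumps.
- **Bounded efficacy of the risk itself.** For biased labels, Lin and Lee proved that an upper bound falls and then rises. Corollary 6.1 gives the limiting risk curve.

## 2 Related Work

**Retrieval, Learning and Early Ascent.** The closest work is Lin and Lee (2024). The model, its posterior, the split into component shifting and re-weighting, and the explanation of ascent by misleading inputs are all theirs. Park et al. (2024) study early ascent empirically on mixtures of Markov chains.

**Bayesian Theories of ICL.** Following Xie et al. (2022), Arora et al. (2024) derive scaling laws from Bayes' rule. Wakayama and Suzuki (2025) bound the cost of identifying a task family, and Azizian and Hasan (2025) bound posterior concentration under general priors. Nguyen et al. (2026) analyze the prior-averaged error of a two-component Gaussian mixture. Neither upper bounds nor prior-averaged errors locate the ascents of a fixed task.

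**Ridge Regression.** For $M=1$, our formula is the known deterministic equivalent for ridge regression (Dobriban and Wager, 2018; Hastie et al., 2022; Cheng and Montanari, 2024). The effective sample size and the factor $\kappa$ below come from that literature. What we add is their interaction with random posterior weights.

**Others.** Loog et al. (2019) and Chen et al. (2021) construct non-monotone risk curves for other learners. Concentration of a misspecified posterior on the best-fitting model goes back to Berk (1966). Its coin-flip behavior at near ties was studied by Yang and Zhu (2018) and Huggins and Miller (2023), and Theorem 5.3(c) is an instance of that behavior. Bayesian weights follow cumulative loss while the risk measures current loss. This observation underlies the catch-up phenomenon of van Erven et al. (2012), and we use it in Appendix D.

## 3 Pretraining Model and In-Context Task

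### 3.1 Data Generative Model

**Assumption 1 (Pretraining Data).**

(a) A group $m\in\{1,\dots,M\}$ is drawn with probability $\pi_m>0$. Its center $(\mu_m,w_m)\in\mathbb R^d\times\mathbb R^d$ satisfies $\|\mu_m\|,\|w_m\|\le1$.

(b) The task parameters $\mu\sim\mathcal N(\mu_m,\sigma_\mu^2I)$ and $w\sim\mathcal N(w_m,\sigma_w^2I)$ are drawn independently.

(c) Given the task, examples are i.i.d. with $x\sim\mathcal N(\mu,\sigma_x^2I)$ and $y\mid x\sim\mathcal N(\langle w,x\rangle,\sigma_y^2)$.

All four variances are positive. We write $\delta_\mu=\sigma_\mu^2/\sigma_x^2$ and $\delta_w=\sigma_w^2/\sigma_y^2$.

**Assumption 2 (In-Context Examples).**

(a) The inputs $x_1,\dots,x_{k+1}$ are i.i.d. $\mathcal N(\mu^*,\tau^2I)$, with $\|\mu^*\|=1$ and $\tau>0$.

(b) The labels are $y_i=\langle w^*,x_i\rangle+\eta\xi_i$, with $\|w^*\|\le1$, $\eta\ge0$ and independent standard Gaussian $\xi_i$.

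The model of Lin and Lee is the case of unit norms and $\eta=0$.

### 3.2 Bayes-Optimal Predictor and Its Risk

The optimal pretrained predictor $\mathcal F^*$ is the conditional mean of $y_{k+1}$ given $x_1,y_1,\dots,x_k,y_k,x_{k+1}$ under Assumption 1. We evaluate it under Assumption 2, against a target $w^\circ$ with $\|w^\circ\|\le1$:
$$R_k=\mathbb E\big(\mathcal F^*-\langle w^\circ,x_{k+1}\rangle\big)^2 .$$
Throughout,
$$a_m=\mu_m-\mu^*,\qquad v_m=w_m-w^*,\qquad u=w^*-w^\circ,\qquad \Sigma=\tau^2I+\mu^*\mu^{*\top},$$
and $\|v\|_\Sigma^2=v^\top\Sigma v$. The labels are *unbiased* if $u=0$. Let $V$ be the span of $\mu^*$, $u$ and all $a_m,v_m$. Its dimension is at most $2M+2$.

## 4 Inference with an Effective Number of Examples

### 4.1 The Posterior

Let $X$ have rows $x_1,\dots,x_k$, let $y=(y_1,\dots,y_k)^\top$, and let $\bar x$ be the mean of all $k+1$ inputs. Put $\ell=(k+1)/(1+(k+1)\delta_\mu)$. The next lemma restates Lemma 4.1 of Lin and Lee and its corollary.

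**Lemma 4.1 (Posterior Prediction).** *We have $\mathcal F^*=\sum_m\tilde\pi_m\langle\tilde w_m,x_{k+1}\rangle$, where*
$$\tilde w_m=w_m+\delta_wX^\top(I+\delta_wXX^\top)^{-1}(y-Xw_m),$$
$$\tilde\pi_m\propto\pi_m\exp\Big(-\frac{\ell\|\mu_m-\bar x\|^2}{2\sigma_x^2}-\frac{(y-Xw_m)^\top(I+\delta_wXX^\top)^{-1}(y-Xw_m)}{2\sigma_y^2}\Big).$$

*Proof.* In group $m$ we have $\bar x\sim\mathcal N(\mu_m,\sigma_x^2I/\ell)$. The deviations $x_i-\bar x$ are independent of $\bar x$, and their law does not depend on $m$. Given $m$ and the inputs, $(w,y)$ is Gaussian with $y\sim\mathcal N(Xw_m,\sigma_y^2(I+\delta_wXX^\top))$. Bayes' rule and Gaussian conditioning give the two formulas. ∎

### 4.2 Component Shifting

Let $g=d\tau^2\delta_w$. The *effective number of examples* is the unique $n\in(0,k]$ with
$$k=n+\frac{gn}{1+\tau^2\delta_wn}.\tag{1}$$
Set
$$t=n\delta_w,\qquad\theta=\frac nk=\frac{1+\tau^2t}{1+\tau^2t+g},\qquad A=(I+t\Sigma)^{-1},\qquad\kappa=1+\frac{g\tau^2t}{(1+\tau^2t)^2+g}.\tag{2}$$
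We will show that learning shrinks the error $v_m$ of a center to about $Av_m$ within $V$. The risk attached to an error $e\in V$ is
$$\Lambda(e)=\|e+u\|_\Sigma^2+(\kappa-1)\big(\|e\|_\Sigma^2+\eta^2\big).$$
The second term is the cost of fitting directions outside $V$.

### 4.3 Component Re-weighting

The typical mismatch between group $m$ and the prompt is
$$E_m=\frac{\ell\|a_m\|^2}{2\sigma_x^2}+\frac{n\,v_m^\top\Sigma Av_m}{2\sigma_y^2}.$$
To describe its fluctuations, let $Z=(Z_1,Z_2,Z_3)$ be a centered Gaussian vector in $V\times\mathrm{Sym}(V)\times V$, where $\mathrm{Sym}(V)$ is the space of symmetric matrices on $V$. Its covariance is defined by requiring $\langle a,Z_1\rangle+\operatorname{tr}(DZ_2)+\langle a',Z_3\rangle$ to have variance
$$\tau^2\|a+2\theta D\mu^*\|^2+\theta^2\Big[2\tau^4\|D\|_F^2+2(\kappa-1)\operatorname{tr}(D\Sigma D\Sigma)+\kappa\|a'\|_\Sigma^2\Big].\tag{3}$$
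Define the linear forms
$$\Xi_m(Z)=-\frac{\ell\langle a_m,Z_1\rangle}{\sigma_x^2\sqrt k}+\frac{\sqrt k}{2\sigma_y^2}\Big[(Av_m)^\top Z_2(Av_m)-2\eta\langle Av_m,Z_3\rangle\Big]$$
and the weights
$$p_m(Z)=\frac{\pi_me^{-E_m-\Xi_m(Z)}}{\sum_j\pi_je^{-E_j-\Xi_j(Z)}}.$$

## 5 Early and Late Ascent

### 5.1 Two-Sided Formula

**Theorem 5.1 (ICL Risk at Every Prompt Length).** *Under Assumptions 1 and 2, let $\Gamma\ge d\delta_w$. There is a constant $C$, depending only on $M$, $\tau$ and $\Gamma$, such that for every $k\ge2$,*
$$\bigg|R_k-\mathbb E\,\Lambda\Big(A\sum_{m=1}^Mp_m(Z)\,v_m\Big)\bigg|\le\frac{C\log k}{\sqrt k}\Big(\frac1{1+k\delta_w}+\eta+\|u\|\Big)^2 .$$

The proof is in Appendix B.

The quantity $d\delta_w=\mathbb E\|w-w_m\|^2/\sigma_y^2$ is the squared radius of a task group in units of the pretraining noise. It need not be small. For comparison, the upper bound in Theorem 5.1 of Lin and Lee contains the factor $\|x_{k+1}\|^2$, which has order $d$, and its shrinkage factor equals $1$ whenever $k<d$.

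**Corollary 5.2 (Exact Learning Rate).** *Fix the prior, and let $u=0$ and $\eta=0$. With $\pi_m^\infty\propto\pi_m\exp\big(-\|a_m\|^2/2\sigma_\mu^2-\|v_m\|^2/2\sigma_w^2\big)$,*
$$\lim_{k\to\infty}k^2\delta_w^2R_k=\Big\|\sum_m\pi_m^\infty v_m\Big\|_{\Sigma^{-1}}^2\le\frac4{\tau^2}.$$

*Proof.* By (1), $k-d\le n\le k$. Hence $\kappa\to1$ and $k\delta_wA\to\Sigma^{-1}$. The coefficients of $\Xi_m$ tend to zero, and $E_m\to\|a_m\|^2/2\sigma_\mu^2+\|v_m\|^2/2\sigma_w^2$. The error in Theorem 5.1 is $o(k^{-2})$. ∎

Theorem C.1 of Lin and Lee bounds the same limit by $4(1+d\tau^2)/\tau^4$.

### 5.2 The Risk Curve of Narrow Task Groups

Fix $\pi,\sigma_x,\sigma_y,\tau,\eta$, and fix the centers and $\mu^*,w^*,w^\circ$ in $\mathbb R^{d_0}$. For constants $\rho>0$ and $\gamma\ge0$, let
$$\delta_w=\delta\to0,\qquad\delta_\mu=\rho\delta,\qquad d=d_0+\lfloor\gamma/\delta\rfloor.\tag{4}$$
The case $\gamma=0$ is that of fixed dimension.

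We measure prompt length by $s=k\delta$. In limiting formulas, $g=\gamma\tau^2$, the number $t\ge0$ solves $s=t+gt/(1+\tau^2t)$, and $\theta,A,\kappa$ are the functions of $t$ in (2). The mismatch per example and the risk of group $m$ are
$$f_m(s)=\frac{\|a_m\|^2}{2\sigma_x^2(1+\rho s)}+\frac{\theta\,v_m^\top\Sigma Av_m}{2\sigma_y^2},\qquad r_m(s)=\Lambda(Av_m).$$
A *leader* at $s$ is a group that minimizes $f_m(s)$.

**Assumption 3 (No Degenerate Ties).** The leader at $s=0$ is unique. At each $s>0$ there are at most two leaders. If there are two, their derivatives $f_m'(s)$ differ.

A point with two leaders is a *switch*. There are finitely many switches, because each $f_m$ is a rational function of $t$. Away from the switches, let $\mathcal R(s)=r_\alpha(s)$, where $\alpha$ is the leader at $s$.

For short prompts, let $R_k^0$ be the risk of the predictor $\sum_m\pi_m^0\langle w_m,x_{k+1}\rangle$, where
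$$\pi_m^0\propto\pi_m\exp\Big(-\sum_{i\le k+1}\frac{\|x_i-\mu_m\|^2}{2\sigma_x^2}-\sum_{i\le k}\frac{(y_i-\langle w_m,x_i\rangle)^2}{2(1+g)\sigma_y^2}\Big).$$

**Theorem 5.3 (The Whole Risk Curve).** *Under Assumptions 1–3, the following hold in the limit (4).*

*(a) If $k\ge0$ is fixed, then $R_k\to R_k^0$.*

*(b) If $k\to\infty$ and $k\delta\to s\in[0,\infty)$, where $s$ is not a switch, then $R_k\to\mathcal R(s)$.*

*(c) Suppose the lead passes from $\alpha$ to $\beta$ at $s$. If $k\delta\to s$ and $(k\delta-s)/\sqrt\delta\to h\in[-\infty,\infty]$, then*
$$R_k\to r_\alpha(s)+\big(r_\beta(s)-r_\alpha(s)\big)\,\Phi(h/\varsigma).$$
*Here $\Phi$ is the standard normal distribution function, and*
$$\varsigma=\frac{\lim\sqrt{\delta\operatorname{Var}(\Xi_\alpha(Z)-\Xi_\beta(Z))}}{s\,(f_\alpha'(s)-f_\beta'(s))}\in(0,\infty).$$

*(d) If $k\delta\to\infty$, then $R_k\to\|u\|_\Sigma^2$.*

The proof is in Appendix C.

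### 5.3 An Exact Condition for Ascent

**Corollary 5.4 (Necessary and Sufficient Condition).** *In the setting of Theorem 5.3, let $u=0$ and*
$$R^{\max}=\max\Big\{\sup_{k\ge1}R_k^0,\ \sup_s\mathcal R(s)\Big\}.$$
*Then $\sup_{k\ge1}R_k-R_0\to R^{\max}-R_0^0$. Thus the risk exceeds the zero-shot risk by a non-vanishing amount if and only if $R^{\max}>R_0^0$.*

*Proof.* Parts (a) and (b) give $R_0\to R_0^0$ and $\liminf\sup_{k\ge1}R_k\ge R^{\max}$. Conversely, every sequence of pairs $(\delta,k)$ with $\delta\to0$ and $k\ge1$ has a subsequence covered by one of (a)–(d). Each resulting limit is at most $R^{\max}$. In case (c) this holds because the limit lies between the one-sided limits of $\mathcal R$. ∎

The hypothesis of Lin and Lee's early ascent theorem corresponds to $\gamma=0$ and $\mathcal R(0)>R_0^0$. Their printed formula for the retrieved group has $d\tau^2\|v_m\|^2$ where $f_m(0)$ has $\tau^2\|v_m\|^2$. The factor $d$ should be dropped, since $\mathbb E\langle v,x_1\rangle^2=\|v\|_\Sigma^2$.

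**Example (Losing the Correct Task).** Take their one-dimensional centers $(\mu_1,w_1)=(1,-1)$ and $(\mu_2,w_2)=(-1,1)$, with $\mu^*=w^*=w^\circ=1$. Let $\tau=\sigma_x=\sigma_y=1$, $\gamma=\eta=0$ and $\rho=1/2$. Then
$$f_1(s)=\frac4{1+2s},\qquad f_2(s)=\frac4{2+s},\qquad\mathcal R(s)=\begin{cases}0,&s<1,\\ 8/(1+2s)^2,&s>1.\end{cases}$$
The group retrieved first is exactly right, so the hypothesis of Lin and Lee fails. Yet the risk climbs from $0$ to $8/9$ near $k=1/\delta$. This exceeds the zero-shot risk when $\pi_1$ is small, because $R_0^0\to0$ as $\pi_1\to0$. The cause is that the evidence from the labels saturates sooner than the misleading evidence from the inputs.

### 5.4 The Number of Late Ascents

A *late ascent* is a switch at which $\mathcal R$ jumps upward.

**Theorem 5.5 (Sharp Count).** *In the setting of Theorem 5.3, let $u=0$.*

*(a) Between switches, $\mathcal R-(\kappa-1)\eta^2$ is nonincreasing.*

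*(b) At a late ascent from $\alpha$ to $\beta$, we have $\|\mu_\beta-\mu^*\|<\|\mu_\alpha-\mu^*\|$.*

*(c) There are at most $M-1$ late ascents if $\gamma=0$, and at most $2M-2$ if $\gamma>0$.*

*(d) For every $M\ge2$, each bound in (c) is attained by a model with $d_0=3$, $\eta=0$ and unit vectors $\mu_m,w_m,\mu^*,w^*$.*

The proof is in Appendix D.

The term $(\kappa-1)\eta^2$ is the usual variance of ridge regression, and it vanishes if $\eta=0$ or $\gamma=0$. The profile in Theorem 5.3(c) is monotone, so no further oscillation of non-vanishing size occurs inside a switching window.

## 6 Bounded Efficacy with Biased or Random Labels

We now take the target to be a pretrained function $w^\circ=w_\alpha$, while the labels follow $w^*\ne w_\alpha$.

**Corollary 6.1 (Risk with Biased Labels).** *Suppose every $\beta\ne\alpha$ satisfies $\|a_\beta\|>\|a_\alpha\|$, and also either $\tau^2\|v_\beta\|^2\ge(1+\tau^2)\|v_\alpha\|^2$ or $v_\beta=-v_\alpha$. Then Assumption 3 holds, there are no switches, and*
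$$\mathcal R(s)=\|(I-A)v_\alpha\|_\Sigma^2+(\kappa-1)\big(\|Av_\alpha\|_\Sigma^2+\eta^2\big).$$
*In particular, in the limit (4) with $k\to\infty$, we have $R_k\to0$ if and only if $k\delta\to0$.*

*Proof.* In the first case,
$$v_\beta^\top\Sigma Av_\beta\ge\frac{\tau^2\|v_\beta\|^2}{1+\tau^2t}\ge\frac{(1+\tau^2)\|v_\alpha\|^2}{1+\tau^2t}\ge v_\alpha^\top\Sigma Av_\alpha .$$
In the second case the two ends are equal. So $\alpha$ is always the only leader, and substituting $u=-v_\alpha$ gives the formula. It vanishes only at $s=0$. The last claim follows from Theorem 5.3(b) and (d) by passing to subsequences. ∎

The first case includes the biased-label assumption of Lin and Lee with positive margins. The second includes their two-group zero-shot setting, in which $w^*=0$. They model uninformative labels by $y_i=0$, and taking $\eta>0$ covers random labels as well.

## 7 Conclusion

We determined the risk of Bayes-optimal ICL in the Gaussian mixture model, with an error bound that is uniform in the dimension and in the positions of the task groups. Retrieval continues while the predictor learns. This produces late ascents, and we found their locations, shapes and maximal number.

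Three limitations remain. (i) The constant in Theorem 5.1 is not explicit, and the error is additive. It does not resolve risks below that error, where the biased-label bound of Lin and Lee can be more precise. (ii) The count of ascents excludes degenerate ties and the first $O(1)$ examples. (iii) The results concern the optimal predictor for Gaussian linear tasks, and we have not tested them on trained models.

## Appendix A: Proof Tools

**(T1) Gaussian concentration** (Boucheron et al., 2013). A $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le K^2$ and $P(|F-\mathbb EF|>r)\le2e^{-r^2/2K^2}$.

**(T2) Smallest singular value** (Davidson and Szarek, 2001). A $k\times q$ standard Gaussian matrix with $q\le k$ has smallest singular value at least $\sqrt k-\sqrt q-r$, with probability at least $1-e^{-r^2/2}$.

**(T3) Bernstein's inequality** (Vershynin, 2018). A sum of $k$ independent centered variables with sub-exponential norms at most $K$ exceeds $r$ in absolute value with probability at most $2\exp(-c\min\{r^2/kK^2,\,r/K\})$. Here $c>0$ is absolute.

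**(T4) Berry–Esseen bound** (Bentkus, 2005). Let $U_i\in\mathbb R^j$ be independent and centered, and suppose their sum has invertible covariance $\mathcal C$. On every convex set, the law of the sum and $\mathcal N(0,\mathcal C)$ differ by at most $Cj^{1/4}\sum_i\mathbb E\|\mathcal C^{-1/2}U_i\|^3$. Here $C$ is absolute.

**(T5) Gaussian shells** (Ball, 1993; Bentkus, 2003). A standard Gaussian vector in $\mathbb R^j$ lies within distance $r$ of the boundary of a given convex set with probability at most $C_jr$.

**(T6) Gumbel representation** (McFadden, 1974). If $\mathsf g_m$ are i.i.d. standard Gumbel variables and $l_m\in\mathbb R$, then $m$ maximizes $l_m+\mathsf g_m$ with probability $e^{l_m}/\sum_je^{l_j}$.

## Appendix B: Proof of Theorem 5.1

In this appendix, $C$, $c$ and the constants in $O(\cdot)$ depend only on $M,\tau,\Gamma$. "With high probability" (w.h.p.) means with probability at least $1-Ck^{-6}$. Write
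$$\delta=\delta_w,\qquad\epsilon=\tau^2\delta,\qquad L=\log k,\qquad\omega=\frac1{1+k\delta}+\eta+\|u\|.$$
Since $\epsilon\le d\epsilon=g\le C$, equations (1) and (2) give
$$c\le\theta\le1,\qquad1\le\kappa\le C,\qquad\|A\|\le\frac C{1+k\delta},\qquad\|\delta A\|\le\frac Ck.\tag{5}$$

### B.1 Reduction to the Span of the Centers

Let $q=d-\dim V$. In coordinates adapted to $V\oplus V^\perp$, write $X=[Y,\tau H]$. Then $H$ is a $k\times q$ standard Gaussian matrix, independent of $Y$ and of $\xi=(\xi_1,\dots,\xi_k)^\top$. If $q=0$, read $HH^\top=0$. Let $x$ be the $V$-component of $x_{k+1}$. We restrict $\Sigma$ and $A$ to $V$, and define
$$B=(I+\epsilon HH^\top)^{-1},\qquad W=\epsilon(B-B^2),$$
$$G=Y^\top BY,\qquad\zeta=Y^\top B\xi,\qquad K=(I+\delta G)^{-1}.$$
With $P_V$ the orthogonal projection onto $V$, the statistic we need is
$$T=\Big(\sqrt k\,P_V(\bar x-\mu^*),\ \ \frac{(G-n\Sigma)KA^{-1}}{\sqrt k},\ \ \frac{A^{-1}K\zeta}{\sqrt k}\Big).$$
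Its middle entry is symmetric, because $A(G-n\Sigma)K=(A-K)/\delta$.

**Lemma B.1.** *We have $\tilde\pi_m=p_m(T)$. Moreover, with $\tilde v=\sum_m\tilde\pi_mv_m$ and $e=K(\tilde v+\delta\eta\zeta)$,*
$$R_k=\mathbb E\mathcal L,\qquad\mathcal L=\langle e+u,x\rangle^2+(\eta\xi-Ye)^\top W(\eta\xi-Ye),$$
*and $(\mathbb E\mathcal L^2)^{1/2}\le C(1+\eta^2k)$.*

*Proof.* Note that $y-Xw_m=\eta\xi-Yv_m$ and $I+\delta XX^\top=B^{-1}+\delta YY^\top$. Put
$$\varrho_m=(B^{-1}+\delta YY^\top)^{-1}(\eta\xi-Yv_m).$$
By Lemma 4.1, the components of $\tilde w_m-w^*$ in $V$ and $V^\perp$ are $e_m=v_m+\delta Y^\top\varrho_m$ and $\delta\tau H^\top\varrho_m$. The equation for $\varrho_m$ rearranges to $\varrho_m=B(\eta\xi-Ye_m)$. Substituting this into the formula for $e_m$ gives $e_m=K(v_m+\delta\eta\zeta)$.

Up to terms that do not depend on $m$, the label quadratic form in Lemma 4.1 is therefore
$$(\eta\xi-Yv_m)^\top\varrho_m=v_m^\top GKv_m-2\eta v_m^\top K\zeta,$$
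and $\|\mu_m-\bar x\|^2$ is $\|a_m\|^2-2\langle a_m,\bar x-\mu^*\rangle$. Since
$$GK=(I-K)/\delta=n\Sigma A+A(G-n\Sigma)K,$$
the exponent in Lemma 4.1 is $-E_m-\Xi_m(T)$ plus a term common to all groups.

The weights do not depend on the $V^\perp$-component of $x_{k+1}$. Averaging the loss over that component gives $\mathcal L$, because $\epsilon^2BHH^\top B=W$.

Finally,
$$\tilde w_m-w^*=(I+\delta X^\top X)^{-1}v_m+\eta\delta X^\top(I+\delta XX^\top)^{-1}\xi$$
has norm at most $2+\eta\sqrt\delta\|\xi\|$. Hence $\mathcal L\le(4+\eta\sqrt\delta\|\xi\|)^2(\|x\|^2+\tau^2)$, which gives the moment bound. ∎

Since $\delta\le\Gamma$, we have $\omega\ge c/k+\eta$, and so
$$(\mathbb E\mathcal L^2)^{1/2}\le Ck^2\omega^2.\tag{6}$$
The Gaussian formula in Theorem 5.1 is at most $C\omega^2$. The theorem therefore holds for bounded $k$, and from now on we assume that $k$ exceeds a large constant.

### B.2 The Directions Outside the Span

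**Lemma B.2.** *With high probability,*
$$\operatorname{tr}B=n+O(L),\qquad\operatorname{tr}B^2=\kappa\theta^2k+O(L),$$
$$\|W\|\le C/k,\qquad\operatorname{tr}W=\kappa-1+O(\sqrt{L/k}).$$

*Proof.* Let $N_j=\operatorname{tr}B^j$. The eigenvalues of $B$ lie in $(0,1]$, and at most $q$ of them differ from $1$. For $j=1,2$,
$$\|\nabla_HN_j\|_F^2=\|2j\epsilon B^{j+1}H\|_F^2=4j^2\epsilon\operatorname{tr}(B^{2j+1}-B^{2j+2})\le16\epsilon q\le C.$$
By (T1), $\operatorname{Var}N_j\le C$, and $N_j=\mathbb EN_j+O(L)$ w.h.p.

Put $J=q-k+N_1$ and $U=N_1-N_2$. Each of $J$, $U$ and $N_2-N_3$ lies in $[0,q]$, so $\epsilon$ times each is $O(1)$. Apply Gaussian integration by parts to $k-N_1=\epsilon\operatorname{tr}(H^\top BH)$ and to $U=\epsilon\operatorname{tr}(H^\top B^2H)$, using $\mathrm dB=-\epsilon B(\mathrm dH\,H^\top+H\,\mathrm dH^\top)B$. This gives
$$\mathbb E(k-N_1)=\epsilon\,\mathbb E[N_1J-U],\qquad\mathbb EU=\epsilon\,\mathbb E[N_2J-N_1U-2(N_2-N_3)].\tag{7}$$

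Let $\bar n=\mathbb EN_1$. The first identity gives $k-\bar n=\epsilon\bar n(q-k+\bar n)+O(1)$. Since $d-q\le2M+2$, it follows that
$$k=\bar n+\frac{d\epsilon\bar n}{1+\epsilon\bar n}+O(1).$$
The right side of (1) has derivative at least $1$ in $n$. Hence $\bar n=n+O(1)$, which proves the first claim. It also gives $\mathbb E|N_1-n|+\mathbb E|J-J_0|\le C$, where $J_0=d-k+n=d/(1+\epsilon n)$.

Substitute $N_2J=(N_1-U)J$ in the second identity of (7), and then use the first:
$$\mathbb E[U(1+\epsilon N_1+\epsilon J)]=\epsilon\,\mathbb E[N_1J]+O(1)=k-n+O(1).$$
Because $\epsilon U\le C$, replacing $N_1,J$ by $n,J_0$ on the left costs $O(1)$. Since $k-n=\epsilon nJ_0$,
$$\mathbb EU=\frac{\epsilon nJ_0}{1+\epsilon n+\epsilon J_0}+O(1)=\frac{\kappa-1}\epsilon+O(1).$$
The second claim follows from
$$n-\frac{\kappa-1}\epsilon=\frac{n(1+\epsilon n)^2}{(1+\epsilon n)^2+g}=\kappa\theta^2k.$$

Each nonzero eigenvalue of $W$ has the form $\epsilon^2\sigma^2/(1+\epsilon\sigma^2)^2\le\min\{\epsilon,\sigma^{-2}\}$, where $\sigma$ is a singular value of $H$. If $q>k/16$, then $\epsilon\le g/q\le C/k$. Otherwise (T2) gives $\sigma\ge\sqrt k/2$ for all singular values w.h.p. This proves the third claim.

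Consequently $0\le\operatorname{tr}W\le Cd/k$ w.h.p. Also $0\le\kappa-1\le d/n\le Cd/k$. On the other hand, $\operatorname{tr}W=\epsilon U=\kappa-1+O(\epsilon L)$ w.h.p. Therefore
$$|\operatorname{tr}W-(\kappa-1)|\le C\min\{d/k,\ \epsilon L\}\le C\sqrt{d\epsilon L/k}\le C\sqrt{L/k}.\qquad∎$$

### B.3 Gaussian Approximation

**Lemma B.3.** *With high probability,*
$$KA^{-1}=I+O(\sqrt{L/k}),\qquad\|\zeta\|\le C\sqrt{kL},$$
$$[Y,\xi]^\top W[Y,\xi]=(\kappa-1)\operatorname{diag}(\Sigma,1)+O(\sqrt{L/k}).\tag{8}$$
*Moreover, for every value of $x$ and every convex set $\mathcal K$,*
$$|P(T\in\mathcal K\mid x)-P(Z\in\mathcal K)|\le C(L+\|x\|)/\sqrt k.\tag{9}$$

*Proof.* **Rotation.** We have $Y=\mathbf 1\mu^{*\top}+\tau\nu$, where $\nu$ has i.i.d. standard Gaussian rows $\nu_i\in V$. The law of $B$ is orthogonally invariant. We may therefore take $B=O^\top\operatorname{diag}(b_1,\dots,b_k)O$, with $O$ Haar distributed and independent of $b,\nu,\xi,x$.

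Then $O\nu$ and $O\xi$ are standard Gaussian and independent of $O$, while $O\mathbf 1$ is uniform on the sphere of radius $\sqrt k$. So we may assume that $B$ is diagonal and replace $\mathbf 1$ by $\chi h$, where $h\in\mathbb R^k$ is an independent standard Gaussian vector and $\chi=\sqrt k/\|h\|$. The rows of $Y$ become
$$z_i+(\chi-1)h_i\mu^*,\qquad z_i=h_i\mu^*+\tau\nu_i\sim\mathcal N(0,\Sigma),$$
and $P_V\sum_{i\le k}(x_i-\mu^*)$ becomes $\tau\chi\sum_ih_i\nu_i$.

Condition on eigenvalues $b_i$ that satisfy Lemma B.2, and put $\beta_j=k^{-1}\sum_ib_i^j$.

**Linearization.** By (T3), a sum over $i$ of quadratic monomials in $(h_i,\nu_i,\xi_i)$ with bounded coefficients is within $C\sqrt{kL}$ of its mean w.h.p. We use this for a bounded number of sums. First,
$$\chi-1=-\frac1{2k}\sum_i(h_i^2-1)+O(L/k)=O(\sqrt{L/k}).$$
Next, $\sum_ib_ih_iz_i=k\beta_1\mu^*+O(\sqrt{kL})$. Expanding the rows of $Y$ gives
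$$G=\sum_ib_iz_iz_i^\top+2(\chi-1)k\beta_1\mu^*\mu^{*\top}+O(L),\qquad\zeta=\sum_ib_i\xi_iz_i+O(L).$$
Define the independent centered vectors
$$S_i=\Big(\tau h_i\nu_i,\ \ b_i(z_iz_i^\top-\Sigma)-\beta_1(h_i^2-1)\mu^*\mu^{*\top},\ \ b_i\xi_iz_i\Big),\qquad S=\frac1{\sqrt k}\sum_iS_i.$$
Then $\|S\|\le C\sqrt L$ w.h.p. Since $k\beta_1=n+O(L)$, the pair $(G-n\Sigma,\zeta)$ equals the last two entries of $\sqrt kS$ up to $O(L)$. In particular, both members of the pair are $O(\sqrt{kL})$.

By (5), $KA^{-1}=(I+\delta A(G-n\Sigma))^{-1}=I+O(\sqrt{L/k})$. The same holds for its transpose $A^{-1}K$. The first entry of $T$ is $\frac{\sqrt k}{k+1}(\tau\chi\sum_ih_i\nu_i+x-\mu^*)$. Hence, w.h.p.,
$$\|T-S\|\le C(L+\|x\|)/\sqrt k.\tag{10}$$

The coefficients $kW_{ii}$ are bounded. So (T3) and the estimate for $\chi$ also give $[Y,\xi]^\top W[Y,\xi]=\operatorname{tr}(W)\operatorname{diag}(\Sigma,1)+O(\sqrt{L/k})$. Together with Lemma B.2, this proves all three estimates in (8).

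**Covariance.** Pairing $S_i$ with $(a,D,a')$ gives
$$\tau h_i\langle a+2b_iD\mu^*,\nu_i\rangle+(b_i-\beta_1)(h_i^2-1)\mu^{*\top}D\mu^*+\tau^2b_i(\nu_i^\top D\nu_i-\operatorname{tr}D)+b_i\xi_i\langle a',z_i\rangle.$$
The four terms are uncorrelated. We average their variances over $i$ and use
$$\operatorname{tr}(D\Sigma D\Sigma)=\tau^4\|D\|_F^2+2\tau^2\|D\mu^*\|^2+(\mu^{*\top}D\mu^*)^2.$$
This shows that the covariance $\mathcal C_b$ of $S$ has the quadratic form
$$\tau^2\|a+2\beta_1D\mu^*\|^2+2\tau^4\beta_1^2\|D\|_F^2+2(\beta_2-\beta_1^2)\operatorname{tr}(D\Sigma D\Sigma)+\beta_2\|a'\|_\Sigma^2 .$$
By Lemma B.2, $\beta_1=\theta+O(L/k)$ and $\beta_2=\kappa\theta^2+O(L/k)$. Thus $\mathcal C_b=\mathcal C+O(L/k)$, where $\mathcal C$ is the covariance (3).

By (5), the form (3) is at least $c(\|a+2\theta D\mu^*\|^2+\|D\|_F^2+\|a'\|^2)$, and its coefficients are bounded. Hence $cI\preceq\mathcal C\preceq CI$. The vector $S'=\mathcal C^{1/2}\mathcal C_b^{-1/2}S$ has covariance $\mathcal C$ and satisfies $\|S'-S\|\le C(L/k)\|S\|$. So (10) also holds for $S'$.

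**Comparison.** Since $\mathbb E\|S_i\|^3\le C$, (T4) shows that the laws of $S'$ and $Z$ differ by at most $C/\sqrt k$ on convex sets. Apply this to the inner and outer parallel sets of $\mathcal K$ at the distance in (10), both of which are convex. Then (T5) gives (9). ∎

### B.4 From the Statistic to the Risk

By (T6), $p_m(T)p_j(T)$ is the probability, over two independent Gumbel vectors, that $m$ and $j$ are the respective maximizers of the perturbed scores. The scores $\log\pi_i-E_i-\Xi_i(T)$ are affine in $T$. For fixed Gumbel vectors, the event therefore says that $T$ lies in a convex polyhedron. Fubini's theorem and (9) give
$$\big|\mathbb E[p_m(T)p_j(T)\mid x]-\mathbb E[p_m(Z)p_j(Z)]\big|\le C(L+\|x\|)/\sqrt k.\tag{11}$$
This bound does not depend on the coefficients of the scores.

Define
$$\mathcal L_0=\langle A\tilde v+u,x\rangle^2+(\kappa-1)\big(\|A\tilde v\|_\Sigma^2+\eta^2\big),$$
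which is at most $C\omega^2(1+\|x\|^2)$. When the estimates (8) hold, (5) gives
$$e=KA^{-1}(A\tilde v+\eta\,\delta A\zeta)=A\tilde v+O(\omega\sqrt{L/k}),$$
and hence $|\mathcal L-\mathcal L_0|\le C\sqrt{L/k}\,\omega^2(1+\|x\|^2)$. By (6) and Cauchy–Schwarz, the event on which they fail contributes at most $Ck^{-3}k^2\omega^2$ to $\mathbb E|\mathcal L-\mathcal L_0|$. Therefore
$$|R_k-\mathbb E\mathcal L_0|\le C\omega^2\sqrt{L/k}.$$

Since the weights sum to one, $\mathcal L_0=\sum_{m,j}p_m(T)p_j(T)c_{mj}(x)$ for deterministic functions with $|c_{mj}(x)|\le C\omega^2(1+\|x\|^2)$. By (11), replacing $T$ by a copy of $Z$ independent of $x$ changes $\mathbb E\mathcal L_0$ by at most $C\omega^2L/\sqrt k$. Since $\mathbb E[xx^\top]=\Sigma$, the resulting expectation is $\mathbb E\Lambda(A\sum_mp_m(Z)v_m)$. ∎

## Appendix C: Proof of Theorem 5.3

In the limit (4), the space $V$ is fixed and $d\delta=\gamma+O(\delta)$. So the constants of Appendix B are uniform in $\delta$.

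**Part (a).** For fixed $k$, the law of large numbers gives $\epsilon HH^\top\to gI$ in probability. Hence $B\to I/(1+g)$, $K\to I$ and $W\to0$. Also $\ell\to k+1$. By Lemma 4.1, $\tilde\pi_m\to\pi_m^0$. Thus $\mathcal L\to\langle\sum_m\pi_m^0v_m+u,x\rangle^2$ in probability. The second-moment bound in Lemma B.1 gives convergence of the expectations. For $k=0$ we have $\tilde w_m=w_m$, and dominated convergence applies directly.

In the other parts $k\to\infty$, so by Theorem 5.1 it suffices to find the limit of the Gaussian formula. For bounded $k\delta$, we have $\ell=k/(1+\rho k\delta)+O(1)$, and (1) gives $n\delta=t(k\delta)+O(\delta)$. Therefore, with constants now depending on the fixed parameters,
$$E_m=kf_m(k\delta)+O(1),\qquad|\Xi_m(Z)|\le C\sqrt k\,\|Z\|.\tag{12}$$
So if $k\delta\to s$, every group that is not a leader at $s$ has $p_m(Z)\to0$ in probability.

**Part (b).** The weight of the unique leader tends to one, and bounded convergence applies.

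**Part (c).** Only $\alpha$ and $\beta$ keep any weight. By (12),
$$\sqrt\delta\,(E_\alpha-E_\beta)\to s\,(f_\alpha'(s)-f_\beta'(s))\,h,$$
where the coefficient of $h$ is positive. The coefficients of the linear form $\sqrt\delta(\Xi_\alpha-\Xi_\beta)$ converge. The first two limits are nonzero multiples of $a_\alpha-a_\beta$ and of $A(v_\alpha v_\alpha^\top-v_\beta v_\beta^\top)A$. They cannot both vanish, since $f_\alpha$ and $f_\beta$ would then be identical.

The covariance (3) converges to a positive definite limit. So $\sqrt\delta(\Xi_\alpha(Z)-\Xi_\beta(Z))$ converges in law to a nondegenerate centered Gaussian. Now
$$\log\frac{p_\beta(Z)}{p_\alpha(Z)}=\log\frac{\pi_\beta}{\pi_\alpha}+E_\alpha-E_\beta+\Xi_\alpha(Z)-\Xi_\beta(Z).$$
This quantity diverges in absolute value in probability, and it is positive with probability tending to $\Phi(h/\varsigma)$. Hence $p_\beta(Z)$ converges in law to a Bernoulli variable with that mean, which gives the stated limit.

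**Part (d).** By (5), $t\to\infty$. Hence $A\to0$ and $\kappa\to1$, and the formula tends to $\|u\|_\Sigma^2$. ∎

## Appendix D: Proof of Theorem 5.5

Let $\lambda=\tau^2$, and use the increasing coordinate $z=t/(1+\lambda t)\in[0,1/\lambda)$. Define
$$\mathsf A_m=\frac{\|a_m\|^2}{\sigma_x^2},\qquad\mathsf P_m=\frac{(1+\lambda)\langle v_m,\mu^*\rangle^2}{\sigma_y^2},\qquad\mathsf Q_m=\frac{\lambda(\|v_m\|^2-\langle v_m,\mu^*\rangle^2)}{\sigma_y^2}.$$
The matrix $\Sigma$ has eigenvalue $1+\lambda$ along $\mu^*$ and eigenvalue $\lambda$ on its orthogonal complement. Hence the cumulative mismatch is
$$F_m:=2sf_m=\mathsf A_m\frac s{1+\rho s}+\mathsf P_m\frac z{1+z}+\mathsf Q_mz,\qquad s=\frac{z(1+g-g\lambda z)}{1-\lambda z}.$$

### D.1 Parts (a) and (b)

With $b=1+\lambda t$, we have $\kappa=b(b+g)/(b^2+g)$. Since $u=0$,
$$r_m-(\kappa-1)\eta^2=\kappa\|Av_m\|_\Sigma^2=\sigma_y^2\,\frac{1+g/b}{b^2+g}\Big(\frac{\mathsf P_m}{(1+z)^2}+\mathsf Q_m\Big).\tag{13}$$
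Both factors are nonnegative and nonincreasing in $t$. This proves (a).

Since $\frac{\mathrm d}{\mathrm dt}(t\Sigma A)=\Sigma A^2$,
$$\frac{\mathrm dF_m}{\mathrm dt}=\mathsf A_m\frac{s'(t)}{(1+\rho s)^2}+\frac{\|Av_m\|_\Sigma^2}{\sigma_y^2},\qquad s'(t)>0.$$
When the lead passes from $\alpha$ to $\beta$, this derivative is smaller for $\beta$. At a late ascent its second term is larger for $\beta$. So $\mathsf A_\beta<\mathsf A_\alpha$, which proves (b).

### D.2 Part (c)

The leaders are the minimizers of
$$\Psi_m(z)=\frac{1+z}zF_m=\mathsf A_m\phi(z)+\mathsf P_m+\mathsf Q_m(1+z),\qquad\phi(z)=\frac{(1+z)(1+g-g\lambda z)}{1-\lambda z+\rho z(1+g-g\lambda z)}.$$
This includes $z=0$, where $\Psi_m(0)=2(1+g)f_m(0)$.

*Claim.* An interval on which $\phi$ is convex, or on which $\phi$ is concave, contains at most $M-1$ late ascents.

Let the ascents in the interval be $\alpha_i\to\beta_i$, at points $z_1<\dots<z_N$. The difference $\Delta_i=\Psi_{\alpha_i}-\Psi_{\beta_i}$ satisfies $\Delta_i(z_i)=0$ and $\Delta_i'(z_i)>0$. By (b), it is a positive multiple of $\phi$ plus an affine function.

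- If $\phi$ is convex, then $\Delta_i>0$ to the right of $z_i$ in the interval. So $\alpha_i$ is never a leader there again, and $\alpha_1,\dots,\alpha_N,\beta_N$ are distinct.
- If $\phi$ is concave, then $\Delta_i<0$ to the left of $z_i$ in the interval. So $\beta_i$ was never a leader there before, and $\alpha_1,\beta_1,\dots,\beta_N$ are distinct.

In both cases $N+1\le M$, which proves the claim.

If $g=0$, then $\phi=(1+z)/(1+(\rho-\lambda)z)$ is convex or concave on all of $[0,1/\lambda)$. This gives the bound $M-1$.

If $g>0$, the denominator of $\phi$ is a strictly concave quadratic that is positive at $0$ and at $1/\lambda$. Its roots satisfy $z_-<0<1/\lambda<z_+$. Partial fractions give
$$\phi=c_0+\frac{c_1}{z-z_-}+\frac{c_2}{z_+-z},\qquad\frac{(z-z_-)^3}2\,\phi''=c_1+c_2\Big(\frac{z-z_-}{z_+-z}\Big)^3 .$$
The last expression is monotone, so $\phi''$ changes sign at most once. Applying the claim on each side gives the bound $2M-2$.

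### D.3 Part (d)

Take $\tau=\sigma_x=\sigma_y=1$ and $\eta=0$, so that $z\in[0,1)$. The mixture weights are arbitrary. We choose positive numbers $j_0,j_1,j_2$ and set $\psi=j_0\phi-j_1-j_2(1+z)$.

- For the first bound, take $\gamma=0$, $\rho=1$ and $(j_0,j_1,j_2)=(2,1,1)$. Then $\phi=1+z$ and $\psi=z$.
- For the second, take $\gamma=3$, $\rho=1/5$ and $(j_0,j_1,j_2)=(19,42,34)$. Then
$$\phi=\frac{5(4+z-3z^2)}{5-z-3z^2},\qquad\psi=\frac{z(1-6z)(1-17z)}{5-z-3z^2}.$$

In the first case, $\psi$ crosses each small positive level once, upward. In the second, $\psi$ is smooth on $[0,1]$ and has only the simple zeros $0$, $1/17$ and $1/6$. It therefore meets each small positive level exactly three times: upward, downward and upward. All these crossings have nonzero derivative. Fix $\iota>0$ so small that this applies to every level in $(0,2M\iota]$.

For a small $c>0$, prescribe
$$(\mathsf A_m,\mathsf P_m,\mathsf Q_m)=c\,\big(j_0(M-m),\ j_1m+\iota m^2,\ j_2m\big).$$
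To realize these values, let $\mu^*=(1,0,0)$ and $w^*=(0,1,0)$. Let $\mu_m$ be a unit vector at distance $\sqrt{\mathsf A_m}$ from $\mu^*$. With $\mathsf N_m=\mathsf P_m/2+\mathsf Q_m$, let
$$w_m=\Big(\sqrt{\mathsf P_m/2},\ \ 1-\mathsf N_m/2,\ \ \sqrt{\mathsf Q_m-\mathsf N_m^2/4}\Big).$$
For small $c$ these vectors exist, have unit norm, and give the prescribed values.

Now $\Psi_m=c\,(j_0M\phi-m\psi+\iota m^2)$. So the leader is the element of $\{1,\dots,M\}$ nearest to $\psi/(2\iota)$. It is $1$ at $z=0$, and it changes between $m$ and $m+1$ exactly where $\psi=(2m+1)\iota$. These crossings are transversal, so Assumption 3 holds.

By (13), $r_m$ is strictly increasing in $m$. Hence every upward crossing of one of the $M-1$ levels is a late ascent. There are $M-1$ such crossings in the first case and $2M-2$ in the second. ∎
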